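\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}_2^n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dH}{d^{\textnormal{H}}}
\newcommand{\AH}{\mathcal{A}^{\textnormal{H}}}
\newcommand{\midb}{\binom{n}{\lfloor n/2\rfloor}}

\title{Sperner-Type Bounds for Codes of Given Minimum Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

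\begin{document}

\begin{abstract}
We study the largest size of a code of length $n$ and minimum discrepancy at least $\Delta$ for a binary asymmetric channel with parameter $\gamma$. Let $t$ be the number of errors that this discrepancy is guaranteed to correct. For $1\le t\le\sqrt n$ and $\gamma$ bounded away from $1$, we improve the Hamming-type bound of Cotardo and Ravagnani by a factor of order $\min\{\Delta,\sqrt n\}/\sqrt t$. For each fixed $t$, this determines the largest size up to a constant factor, uniformly in $n$ and $\gamma$. For $\Delta=\gamma+3$ we find its asymptotic value as $n,\gamma\to\infty$, and its exact value, a Catalan number, when $n\ge4$ is a power of two and $\gamma\ge n-2$. We also extend the bound of Gunby, He, Narayanan and Spiro on antichain codes from fixed to arbitrary minimum distance.
\end{abstract}

\maketitle

\section*{Introduction}

On the binary asymmetric channel, a transmitted $1$ is more likely to be corrupted than a transmitted $0$. This channel is the noise model for the combinatorial neural codes of~\cite{curto}. Cotardo and Ravagnani~\cite{CR} proved that maximum likelihood decoding for it amounts to minimizing a \textit{discrepancy}, in which one type of disagreement costs $1$ and the other costs a number $\gamma\ge1$ determined by the channel. They defined the minimum discrepancy of a code and asked for codes in which both this parameter and the cardinality are large. In quantitative terms, the problem is to find the largest size $\mA(n,\Delta)$ of a code of length $n$ and minimum discrepancy at least~$\Delta$.

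The closed-form upper bounds on $\mA(n,\Delta)$ in~\cite{CR} are inherited from the Hamming metric. If $t$ is the largest integer with $t(\gamma+1)<\Delta$, then the codes in question correct $t$ errors, and therefore
\begin{equation}\label{eq:hamming}
\mA(n,\Delta)\le 2^n\Big/\binom nt .
\end{equation}
Zhang, Jing and Feng~\cite{ZJF} described the codes that attain the inherited bounds and gave constructions based on bent functions.

The bound~\eqref{eq:hamming} ignores a second constraint: if the support of one codeword contains that of another, then their weights differ by at least $\Delta$. Taken alone, this constraint leads to a variant of Sperner's problem that was solved by Katona~\cite{katona}; see also~\cite{borden}. For $\Delta>n$ it says that the code is an antichain. Gunby, He, Narayanan and Spiro~\cite{GHNS} proved that, for fixed $t$, an antichain correcting $t$ errors has $O(2^nn^{-t-1/2})$ elements, and theirs is the earlier result closest to ours. A more restrictive class is formed by the codes that correct $t$ errors and detect all unidirectional errors~\cite{BR}, for which inequalities of LYM type were obtained in~\cite{ZX}.

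\subsection*{Our contribution.}
In this paper we show that the distance constraint and the Sperner constraint reduce the size of a code simultaneously. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:main}
\mA(n,\Delta)\le c\,\frac{\sqrt t}{\min\{\Delta,\sqrt n\}}\cdot\frac{2^n}{\binom nt}
\end{equation}
whenever $1\le t\le\sqrt n$ and $\gamma\ge\gamma_0>1$, where $c$ depends only on $\gamma_0$. For a fixed asymmetric channel, the gain over~\eqref{eq:hamming} has order $\sqrt t$, which can be as large as $n^{1/4}$. For fixed $t$, the bound is attained up to a constant factor by a union of constant-weight codes, for all lengths and all channels. For growing $t$ we do not determine the order of $\mA(n,\Delta)$. In that case~\eqref{eq:main} is the size that the same construction would have if the classical packing bound for constant-weight codes were tight up to a constant.

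We then turn to sharp results. We prove that an antichain of even length $n$ and minimum Hamming distance at least $4$ has at most $\binom{n}{n/2}/(n/2+1)$ elements, and that this number is attained when $n\ge4$ is a power of two. This gives the exact value of $\mA(n,\gamma+3)$ for these lengths and $\gamma\ge n-2$. The same argument gives its asymptotic value whenever $n,\gamma\to\infty$. If instead $t$ is fixed and $\Delta-t(\gamma+1)$ is much larger than $\sqrt n$, then we show that constant-weight codes are asymptotically optimal for almost all lengths.

Finally, we prove that an antichain correcting $t\ge1$ errors has at most $O(t/\sqrt n)$ times as many elements as the Hamming bound allows, with an absolute implied constant. The theorem of~\cite{GHNS} is the case of fixed $t$.

\section{Preliminaries and Notation}

In what follows $n\ge2$ is an integer. We identify a vector $x\in\F$ with its support, so that $|x|$ is its Hamming weight. The Hamming distance is denoted by $\dH$, and the number of elements of weight $w$ in a code $C\subseteq\F$ by $W_w(C)$. A code is an \textbf{antichain} if no codeword contains another.

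A binary asymmetric channel turns $0$ into $1$ with probability $p$ and $1$ into $0$ with probability~$q$, where $0<p\le q<1/2$. It enters our problem only through the number
$\gamma=\log_{q/(1-p)}\bigl(p/(1-q)\bigr)$,
which can take any value in $[1,\infty)$.

\begin{definition}[see~\cite{CR}]
The \textbf{discrepancy} between $x,y\in\F$ is
\begin{equation}\label{eq:delta}
\delta(x,y):=\gamma\,|x\setminus y|+|y\setminus x|=(\gamma+1)\,|x\setminus y|+|y|-|x|.
\end{equation}
The \textbf{minimum discrepancy} $\delta(C)$ of a code $C$ is the least value of $\delta(x,y)$ over ordered pairs of distinct codewords, and is $+\infty$ if $|C|\le1$. For $\Delta>0$, we let $\mA(n,\Delta)$ be the largest size of a code $C\subseteq\F$ with $\delta(C)\ge\Delta$.
\end{definition}

If $|x|\le|y|$, then $\delta(x,y)\le\delta(y,x)$. Hence only such pairs matter in the computation of $\delta(C)$.

\begin{notation}
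Whenever $\Delta$ and $\gamma$ are given, $t$ denotes the integer with
\[
t(\gamma+1)<\Delta\le(t+1)(\gamma+1).
\]
We write $\AH(n,d)$ for the largest size of a code of length $n$ and minimum Hamming distance at least $d$, and $\AH(n,d,w)$ for the same maximum over codes of constant weight $w$. A set of integers is \textbf{$k$-separated} if any two of its elements differ by at least $k$. We let
\[
K(n,k):=\max\Bigl\{\,\sum_{w\in T}\binom nw \, : \, T\subseteq\{0,\ldots,n\}\text{ is $k$-separated}\Bigr\}.
\]
\end{notation}

We will use two classical results on the Hamming metric. Graham and Sloane~\cite{GS} proved that $\AH(n,2t+2,w)\ge\ell^{-t}\binom nw$ for every prime power $\ell\ge n$. In particular,
\begin{equation}\label{eq:GS}
\AH(n,2t+2,w)\ge(2n)^{-t}\binom nw .
\end{equation}
Kabatyanskii and Panchenko~\cite{KP} proved that
\begin{equation}\label{eq:KP}
\AH(n,3)=(1+o(1))\,2^n/n\quad\text{as } n\to\infty.
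\end{equation}
We also need the following properties of $K(n,k)$.

\begin{lemma}\label{lem:K}
For every integer $k\ge1$ we have
\[
\max\left\{\frac{2^n}{k},\midb\right\}\le K(n,k)\le\frac{2^n}{k}+\midb .
\]
Moreover, $K(n,k+2)\sim K(n,k)$ as $n,k\to\infty$.
\end{lemma}

\begin{proof}
For the lower bound, take the best residue class modulo $k$, or the set $\{\lfloor n/2\rfloor\}$. For the upper bound, let $T$ be $k$-separated and let $w^*\in T$ maximize $\binom nw$. To every other $w\in T$ attach the $k$ consecutive integers that start at $w$ and run towards $w^*$. These blocks are disjoint, and by unimodality all binomial coefficients in the block of $w$ are at least $\binom nw$. This gives the upper bound.

For the last claim we may assume that $k/\sqrt n$ has a limit in $[0,\infty]$. If the limit is $0$ or~$\infty$, the claim follows from the two bounds. Otherwise, all but an arbitrarily small fraction of $K(n,k)$ comes from boundedly many weights $w=n/2+O(\sqrt n)$. Bounded shifts make these weights $(k+2)$-separated, and they change each $\binom nw$ by a factor $1+o(1)$.
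\end{proof}

\section{Layered Codes}

In this section we record the construction with which our bounds are to be compared. It places a constant-weight code in each of the layers used by Katona~\cite{katona} and Borden~\cite{borden}.

\begin{proposition}\label{prop:layered}
For every $\lceil\Delta\rceil$-separated set $T\subseteq\{0,\ldots,n\}$ we have
\[
\mA(n,\Delta)\ge\sum_{w\in T}\AH(n,2t+2,w).
\]
In particular, $\mA(n,\Delta)\ge(2n)^{-t}K(n,\lceil\Delta\rceil)$.
\end{proposition}

\begin{proof}
Take the union of optimal constant-weight codes with weights in $T$. By~\eqref{eq:delta}, two words of equal weight have discrepancy at least $(t+1)(\gamma+1)\ge\Delta$. Two words of different weights have discrepancy at least the difference of their weights. The second claim follows from~\eqref{eq:GS}.
\end{proof}

\begin{remark}
If $t=0$, then the condition $\delta(C)\ge\Delta$ restricts only nested pairs of codewords, and Katona's theorem says that $\mA(n,\Delta)=K(n,\lceil\Delta\rceil)$. For general $t$, the Bassalygo--Elias argument (intersect a random translate of a code with the middle layer) gives
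\[
2^{-n}\midb\AH(n,2t+1)\le\mA(n,\Delta)\le\AH(n,2t+1).
\]
Thus the asymptotic rates for the discrepancy are those of the Hamming metric. What is specific to the asymmetric channel is a factor between $1$ and $O(\sqrt n)$.
\end{remark}

\section{An Upper Bound}

In this section we establish the following result.

\begin{theorem}\label{thm:main}
For every $\gamma_0>1$ there exists a constant $c$ such that, if $\gamma\ge\gamma_0$ and $1\le t\le\sqrt n$, then
\[
\mA(n,\Delta)\le c\,\frac{\sqrt t}{\min\{\Delta,\sqrt n\}}\cdot\frac{2^n}{\binom nt}.
\]
\end{theorem}

\begin{notation}\label{not:standing}
Until the end of the proof of Theorem~\ref{thm:main} we keep its assumptions, and implied constants depend at most on $\gamma_0$. Since $c$ can be enlarged, we assume that $n$ is sufficiently large in terms of $\gamma_0$. We fix a code $C$ with $\delta(C)\ge\Delta$ and a set $I\subseteq[n/4,3n/4]$ of at most $\min\{t(\gamma+1),\sqrt n\}$ consecutive integers. We let
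\[
\kappa:=\frac{\gamma-1}{\gamma+1},\qquad \kappa_0:=\frac{\gamma_0-1}{\gamma_0+1},\qquad R:=\lceil t/2\rceil,
\]
and, for $w\in I$,
\[
\mu_w:=\frac{W_w(C)}{\binom nw},\qquad J_w:=\frac{1}{\binom wR\binom{n-w}{t-R}}.
\]
\end{notation}

The classical packing bound for constant-weight codes~\cite{johnson} gives $\mu_w=O(J_w)$. We will show that all the layers in $I$ together obey the same bound as a single layer.

\begin{proposition}\label{prop:window}
We have $\sum_{w\in I}\mu_w=O\bigl(\max_{w\in I}J_w\bigr)$.
\end{proposition}

The idea is to replace each codeword by a sphere in its own layer. Spheres in two layers at distance $j$ are incomparable, provided that their radius is reduced by about $j/(2\gamma+2)$. Reducing the radius amplifies the nonconstant harmonic components of the code, whereas passing through $j$ layers damps them. Since $\gamma>1$, the damping is the stronger effect.

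We recall the facts that we need about the Johnson scheme; see~\cite{delsarte} and~\cite[Section~9.1]{BCN}. Let $X_w$ be the set of vectors of weight $w$. We endow the real functions on $X_w$ with the inner product given by the uniform probability measure. The Johnson distance between $x,y\in X_w$ is $|x\setminus y|$, and a sphere of radius $s$ has $v_s=\binom ws\binom{n-w}{s}$ elements. Let $P_s$ be the operator that averages a function over spheres of radius $s$.

The functions on $X_w$ decompose into orthogonal subspaces $V_{w,i}$, $0\le i\le\min\{w,n-w\}$, where $V_{w,0}$ consists of the constants. The operator $P_s$ acts on $V_{w,i}$ as a scalar $e_s=e_s(w,i)$. We have $e_0=1$ and
\begin{equation}\label{eq:rec}
e_1=1-\frac{i(n+1-i)}{w(n-w)},\qquad e_1e_s=a_s^+e_{s+1}+a_s^0e_s+a_s^-e_{s-1},
\end{equation}
where
\[
a_s^+=\frac{(w-s)(n-w-s)}{w(n-w)},\qquad a_s^-=\frac{s^2}{w(n-w)},\qquad a_s^0=1-a_s^+-a_s^-
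\]
are nonnegative. For $w\in I$ and $s\le R$, these numbers satisfy
\begin{equation}\label{eq:coeff}
a_s^0\le1-a_s^+\le6R/n,\qquad a_s^-\le6R^2/n^2.
\end{equation}

For a function $f$ on $X_w$ and $y\in X_{w+1}$, let $(Uf)(y)$ be the average of $f$ over the $w$-subsets of~$y$. If $V_{w,i}$ and $V_{w+1,i}$ are both defined, then $U$ restricts to $\rho_{w,i}$ times an isometry between them, where $\rho_{w,i}>0$ and
\begin{equation}\label{eq:rho}
\rho_{w,i}^2=1-\frac{i(n+1-i)}{(w+1)(n-w)}.
\end{equation}
If $V_{w+1,i}$ is not defined, then $U$ vanishes on $V_{w,i}$. We use these isometries to identify all the spaces $V_{w,i}$ that have the same index $i$.

\begin{notation}
Let $f_w$ be the indicator function of $C\cap X_w$ and let $f_{w,i}$ be its component in $V_{w,i}$. Terms that involve an undefined space $V_{w,i}$ are omitted from all sums. We let
\[
\Lambda:=2\mathrm{e}n/R,\qquad Q_{w,i}:=\max_{0\le s\le R}\Lambda^{s-R}\,|e_s(w,i)|.
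\]
\end{notation}

The first lemma expresses the constraints within one layer.

\begin{lemma}\label{lem:packing}
For all $w\in I$ we have $\sum_iQ_{w,i}^2\|f_{w,i}\|^2\le3\mu_wJ_w$. In particular, $\mu_w^2\le3\mu_wJ_w$.
\end{lemma}

\begin{proof}
By~\eqref{eq:delta}, distinct codewords of weight $w$ are at Johnson distance at least $t+1$. If $2s\le t$, then a sphere of radius $s$ contains at most one of them, and so $0\le P_sf_w\le1/v_s$. Using $R!/s!\ge(R/\mathrm{e})^{R-s}$ and $1/v_R\le J_w$, we obtain
\[
\frac1{v_s}\le\frac1{v_R}\left(\frac{n^{R-s}\,s!}{R!}\right)^2\le J_w\,(\Lambda/2)^{2(R-s)}.
\]
The only remaining case is $s=R=(t+1)/2$. Here the codewords $x$ on the sphere of radius $R$ about a point $y$ have pairwise disjoint sets $x\setminus y$. Hence
\[
0\le P_Rf_w\le\frac{n-w}{R\,v_R}=\frac{n-w}{n-w-R+1}\,J_w\le2J_w.
\]
Since $P_sf_w$ has mean $\mu_w$, we conclude that $\|P_sf_w\|^2\le2\mu_wJ_w(\Lambda/2)^{2(R-s)}$ for all $s\le R$. Therefore
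\[
\sum_iQ_{w,i}^2\|f_{w,i}\|^2\le\sum_{s=0}^R\Lambda^{2(s-R)}\|P_sf_w\|^2\le2\mu_wJ_w\sum_{l\ge0}4^{-l}\le3\mu_wJ_w.
\]
The term with $i=0$ on the left equals $\mu_w^2$.
\end{proof}

The second lemma expresses the constraints between layers. For $w<w'$ in $I$ and $j=w'-w$, we let
\[
r_j:=\left\lfloor\frac t2-\frac{j}{2(\gamma+1)}\right\rfloor,\qquad
M_i(w,w'):=e_{r_j}(w,i)\,e_{r_j}(w',i)\prod_{l=w}^{w'-1}\rho_{l,i}.
\]
The bound on the length of $I$ gives $r_j\ge0$. The integer $m_j:=R-r_j$ satisfies
\begin{equation}\label{eq:mj}
\frac{j}{2(\gamma+1)}\le m_j\le\frac{j}{2(\gamma+1)}+\frac32 .
\end{equation}

\begin{lemma}\label{lem:orth}
For all $w<w'$ in $I$ we have
\[
\mu_w\mu_{w'}+\sum_{i\ge1}M_i(w,w')\langle f_{w,i},f_{w',i}\rangle=0.
\]
\end{lemma}

\begin{proof}
The left-hand side is $\langle U^jP_{r_j}f_w,P_{r_j}f_{w'}\rangle$. Suppose that it is nonzero. Then there are sets $y\subseteq y'$ of weights $w$ and $w'$ that lie at Johnson distance $r_j$ from codewords $x$ and $x'$, respectively. We have $|x\setminus x'|\le|x\setminus y|+|y'\setminus x'|=2r_j$. By~\eqref{eq:delta},
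\[
\delta(x,x')\le2r_j(\gamma+1)+j\le t(\gamma+1)<\Delta,
\]
which is a contradiction.
\end{proof}

The main step is to show that, away from the diagonal, the matrices $M_i$ are close to being positive semidefinite.

\begin{lemma}\label{lem:positive}
Let $j_0:=\lceil12/\kappa_0\rceil$. There exists $c_0$, depending only on $\gamma_0$, such that for all $i\ge1$ we have
\[
\sum_{\substack{w,w'\in I\\ w'-w\ge j_0}}M_i(w,w')\langle f_{w,i},f_{w',i}\rangle\ge-c_0\sum_{w\in I}Q_{w,i}^2\|f_{w,i}\|^2.
\]
\end{lemma}

\begin{proof}
Let $w_0=\min I$ and $\sigma:=i(n+1-i)/(w_0(n-w_0))$, so that $0<\sigma=O(1)$. Since $|I|\le\sqrt n$, equations~\eqref{eq:rec} and~\eqref{eq:rho} show that, for all $w\in I$,
\begin{equation}\label{eq:sigma}
1-e_1(w,i)=\sigma\bigl(1+O(n^{-1/2})\bigr),\qquad1-\rho_{w,i}^2=\sigma\bigl(1+O(n^{-1/2})\bigr).
\end{equation}
We distinguish two cases by means of a constant $\varepsilon=\varepsilon(\gamma_0)\in(0,1/2)$, which is chosen in the first of them.

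\smallskip
\noindent\emph{Case 1: $1-\sigma<\varepsilon$.} In this case the implied constants are absolute. Fix $w$ and $w'=w+j$ with $j\ge j_0$, and let $\rho:=\max_{w\le l<w'}\rho_{l,i}$. By~\eqref{eq:sigma} we have $\rho^2\le2\varepsilon$. Let $v\in\{w,w'\}$ and write $e_s=e_s(v,i)$. Comparing~\eqref{eq:rec} with~\eqref{eq:rho}, we find $\rho^2\le|e_1|+O(j/n)$. The recurrence and~\eqref{eq:coeff} then give, for $0\le s<R$ and with $e_{-1}:=0$,
\[
\rho^2|e_s|\le|e_{s+1}|+O\!\left(\frac{R+j}{n}\right)|e_s|+\frac{6R^2}{n^2}\,|e_{s-1}|.
\]
By definition, $|e_s|\le\Lambda^{R-s}Q_{v,i}$ for $s\le R$. Induction on $l$ therefore yields
\[
\rho^{2l}|e_s|\le B^l\Lambda^{R-s-l}Q_{v,i}\quad\text{whenever } s+l\le R,
\]
where
\[
B=1+O\!\left(\frac{R+j}{n}\right)\Lambda+\frac{6R^2}{n^2}\,\Lambda^2=O(1+j/R).
\]
Take $s=r_j$ and $l=m_j$. Since $m_j\le\min\{R,2j\}$ and $(1+j/R)^R\le\mathrm{e}^j$, we get $\rho^{2m_j}|e_{r_j}|\le c_1^jQ_{v,i}$ for an absolute constant $c_1$. By~\eqref{eq:mj} we have $j-4m_j\ge\kappa j-6\ge\kappa_0j/2$. Hence
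\[
|M_i(w,w')|\le c_1^{2j}\rho^{\,j-4m_j}Q_{w,i}Q_{w',i}\le\bigl(c_1^2(2\varepsilon)^{\kappa_0/4}\bigr)^jQ_{w,i}Q_{w',i}.
\]
We choose $\varepsilon$ so that $c_1^2(2\varepsilon)^{\kappa_0/4}\le1/2$. Applying the Cauchy--Schwarz inequality for each $j$ and summing the geometric series, we obtain the claim with $c_0=1$.

\smallskip
\noindent\emph{Case 2: $1-\sigma\ge\varepsilon$.} Fix $w\in I$. We first show that the ratios $\theta_s:=e_{s+1}(w,i)/e_s(w,i)$ are well defined and satisfy
\begin{equation}\label{eq:ratio}
1-\theta_s=\sigma\bigl(1+O(n^{-1/2})\bigr)\quad\text{for } 0\le s<R.
\end{equation}
For $s=0$ this is~\eqref{eq:sigma}. Suppose that $e_s>0$ and $|1-\theta_{s-1}-\sigma|\le\varepsilon\sigma/2$. Then $\theta_{s-1}\ge\varepsilon/2$ and $0\le1/\theta_{s-1}-1\le4\sigma/\varepsilon$. Dividing the recurrence by $e_s$ gives
\[
a_s^+(1-\theta_s)=(1-e_1)+a_s^-\,(1/\theta_{s-1}-1).
\]
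Since $R\le\sqrt n$, the estimates~\eqref{eq:coeff} and~\eqref{eq:sigma} imply~\eqref{eq:ratio}, with an implied constant that does not depend on $s$. As $n$ is large, the assumptions made for $s$ now hold for $s+1$. This proves~\eqref{eq:ratio}.

Let $\lambda:=-\ln(1-\sigma)$, so that $\sigma\le\lambda\le\ln(1/\varepsilon)$. By~\eqref{eq:sigma} and~\eqref{eq:ratio}, each of the numbers $-\ln\theta_s$ and $-\ln\rho_{l,i}^2$ equals $\lambda(1+O(n^{-1/2}))$. Put $g_w:=e_R(w,i)f_{w,i}$. For $w'=w+j$ we have
\[
M_i(w,w')\langle f_{w,i},f_{w',i}\rangle=N(w,w')\langle g_w,g_{w'}\rangle,\qquad N(w,w'):=\frac{M_i(w,w')}{e_R(w,i)\,e_R(w',i)}.
\]
Using~\eqref{eq:mj} and $j\le\sqrt n$, we compute
\[
\ln N(w,w')=\lambda\bigl(2m_j-j/2+O(jn^{-1/2})\bigr)=-\lambda\kappa j/2+O(\lambda).
\]
Let $\beta:=\mathrm{e}^{-\lambda\kappa/2}$. Since $\lambda=O(1)$, it follows that $|N(w,w')-\beta^j|=O(\lambda\beta^j)$. Moreover, $\sum_{j\ge1}\lambda\beta^j\le2/\kappa_0$.

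Consider the symmetric matrix with entries $N(w,w')$ at distance at least $j_0$ from the diagonal, and zeros elsewhere. It differs from the positive semidefinite matrix $(\beta^{|w-w'|})$ by a symmetric matrix whose absolute row sums are at most $2j_0+O(1)$. The sum in the statement is therefore at least $-O(1)\sum_w\|g_w\|^2$. Since $\|g_w\|\le Q_{w,i}\|f_{w,i}\|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Sum the identity of Lemma~\ref{lem:orth} over all pairs with $w'-w\ge j_0$. Lemmas~\ref{lem:positive} and~\ref{lem:packing} give
\[
\sum_{w'-w\ge j_0}\mu_w\mu_{w'}\le3c_0\sum_{w\in I}\mu_wJ_w.
\]
For the remaining pairs, Lemma~\ref{lem:packing} gives
\[
\sum_{|w-w'|<j_0}\mu_w\mu_{w'}\le2j_0\sum_{w\in I}\mu_w^2\le6j_0\sum_{w\in I}\mu_wJ_w.
\]
Hence $\bigl(\sum_w\mu_w\bigr)^2\le6(c_0+j_0)\bigl(\max_wJ_w\bigr)\sum_w\mu_w$, as desired.
\end{proof}

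\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w=n/2+\xi\in[n/4,3n/4]$. Since $t\le\sqrt n$, up to constant factors we have
\[
\frac1{J_w}\asymp\frac{w^R(n-w)^{t-R}}{R!\,(t-R)!}\asymp\frac{n^t}{t!}\cdot2^{-t}\binom tR\left(1-\frac{4\xi^2}{n^2}\right)^{t-R}\asymp\frac1{\sqrt t}\binom nt\left(1-\frac{4\xi^2}{n^2}\right)^{t-R}.
\]
The last factor is at least $\exp(-4t\xi^2/n^2)$. We also have $\binom nw=O\bigl(2^nn^{-1/2}\exp(-\xi^2/n)\bigr)$. Let $\xi_I:=\min_{w\in I}|w-n/2|$, so that $\xi_I\le|\xi|\le\xi_I+\sqrt n$ on $I$. Proposition~\ref{prop:window} now yields
\begin{equation}\label{eq:window}
\sum_{w\in I}W_w(C)=O\!\left(\frac{\sqrt t}{\sqrt n}\cdot\frac{2^n}{\binom nt}\,\exp\!\Bigl(-\frac{\xi_I^2}{2n}\Bigr)\right).
\end{equation}
Partition the integers of $[n/4,3n/4]$ into intervals of length $k=\lfloor\min\{t(\gamma+1),\sqrt n\}\rfloor$, the last one possibly shorter. The sum of $\exp(-\xi_I^2/(2n))$ over these intervals is $O(\sqrt n/k)$, and $k\ge\min\{\Delta,\sqrt n\}/4$. This accounts for the codewords with weight in $[n/4,3n/4]$. There are at most $2^{n+1}\mathrm{e}^{-n/8}$ other vectors, which is negligible because $\binom nt\le n^{\sqrt n}$.
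\end{proof}

For fixed $t$, layered codes are therefore optimal up to a constant factor on all channels at once.

\begin{corollary}\label{cor:order}
For every $t\ge1$ there exist $c_t,c_t'>0$ such that, for all $n\ge2$, all $\gamma\ge1$ and all $\Delta$ with $t(\gamma+1)<\Delta\le(t+1)(\gamma+1)$, we have
\[
c_t\,\frac{2^n}{n^t\min\{\gamma,\sqrt n\}}\le\mA(n,\Delta)\le c_t'\,\frac{2^n}{n^t\min\{\gamma,\sqrt n\}}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:layered} and Lemma~\ref{lem:K}. For the upper bound we may assume $n\ge t^2$. Apply~\eqref{eq:hamming} if $\gamma<2$, and Theorem~\ref{thm:main} with $\gamma_0=2$ otherwise.
\end{proof}

\section{Optimal Codes}

In this section we determine $\mA(n,\Delta)$ exactly, or up to a factor $1+o(1)$, in certain ranges of the parameters. We start with an inequality of LYM type. Its proof uses Lubell's random chains~\cite{lubell} and, as in the Ahlswede--Zhang identity~\cite{AZ}, counts them by the edge at which they leave a down-set.

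\begin{theorem}\label{thm:LYM}
Let $C\subseteq\F$ be an antichain of minimum Hamming distance at least $4$. Then
\[
\sum_{w=0}^n\frac{\min\{w,n-w\}+1}{\binom nw}\,W_w(C)\le1.
\]
If the minimum distance is only assumed to be at least $3$, then the sum is at most $2$.
\end{theorem}

\begin{proof}
If $C$ contains a word of weight $0$ or $n$, then $|C|=1$ and the claim is clear. Otherwise, let $\mD$ be the family of all subsets of codewords. An \emph{exit edge} is a pair $y\subset z$ with $|z|=|y|+1$, $y\in\mD$ and $z\notin\mD$. Its \emph{mass} is the probability that a uniformly random maximal chain contains both $y$ and $z$. Every chain contains at most one exit edge, so the masses add up to at most $1$.

Fix $x\in C$ of weight $w$. For $b\notin x$ we have $x\cup\{b\}\notin\mD$, since $C$ is an antichain. We assign to $x$ the $n-w$ exit edges $x\subset x\cup\{b\}$, whose total mass is $1/\binom nw$.

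Next, for $a\in x$ and $b\notin x$, let $z=(x\setminus\{a\})\cup\{b\}$. If $z\notin\mD$, then $x\setminus\{a\}\subset z$ is an exit edge of mass $1/(w\binom nw)$. If $z\in\mD$, then $z\subset x\cup\{b\}$ is an exit edge of mass $1/((n-w)\binom nw)$. We assign these $w(n-w)$ distinct edges to $x$ as well. The total mass assigned to $x$ is then at least $(\min\{w,n-w\}+1)/\binom nw$.

Every edge assigned to $x$ has an endpoint at Hamming distance $1$ from $x$. Hence an edge is assigned to at most one codeword if the minimum distance is at least $4$, and to at most two if it is at least $3$.
\end{proof}

\begin{corollary}\label{cor:catalan}
Let $n$ be even. An antichain in $\F$ of minimum Hamming distance at least $4$ has at most $\binom n{n/2}/(n/2+1)$ elements, and this bound is attained if $n\ge4$ is a power of two. For these lengths and all $\gamma\ge n-2$, we have
\[
\mA(n,\gamma+3)=\frac1{n/2+1}\binom n{n/2}.
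\]
\end{corollary}

\begin{proof}
For $w\le n/2$ we have $\binom nw/(w+1)=\binom{n+1}{w+1}/(n+1)$, which attains its maximum at $w=n/2$. The upper bound thus follows from Theorem~\ref{thm:LYM}. A code with $\delta(C)>\gamma+2$ has minimum Hamming distance at least $4$, and a code with $\delta(C)>n$ is an antichain. So the bound applies to $\mA(n,\gamma+3)$ when $\gamma\ge n-2$.

Now let $n=2^r\ge4$ and label the coordinates by the elements of $\mathbb F_2^r$. Let $C$ consist of the sets of size $n/2-1$ or $n/2+1$ whose labels add up to zero. These sizes are odd, so adding $a$ to all labels of a set adds $a$ to their sum. Therefore
\[
|C|=\frac2n\binom n{n/2-1}=\frac1{n/2+1}\binom n{n/2}.
\]
The code lies in a coset of the extended Hamming code, so its minimum distance is at least~$4$. As its weights differ by at most $2$, it is an antichain. For distinct $x,y\in C$ with $|x|\le|y|$, either $|x|=|y|$ and $|x\setminus y|\ge2$, or $|y|=|x|+2$ and $|x\setminus y|\ge1$. In both cases $\delta(x,y)\ge\gamma+3$.
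\end{proof}

\begin{example}
Let $n=16$ and $\gamma\ge14$. Then $\mA(16,\gamma+3)=1430$, while the Hamming distance alone gives only $\mA(16,\gamma+3)\le\AH(16,4)=2048$.
\end{example}

The same inequality gives close estimates for smaller values of $\gamma$.

\begin{theorem}\label{thm:asym}
Let $k=\lceil\Delta\rceil$. The following hold as $n\to\infty$, uniformly in $\gamma\ge1$ and $\Delta$:
\begin{enumerate}[label={(\arabic*)}]
\item if $\gamma+1<\Delta\le\gamma+2$, then $(3-o(1))K(n,k+2)\le n\,\mA(n,\Delta)\le(4+o(1))K(n,k)$,
\item if $\gamma+2<\Delta\le\gamma+3$, then $(2-o(1))K(n,k+2)\le n\,\mA(n,\Delta)\le(2+o(1))K(n,k)$.
\end{enumerate}
In particular, in the second case $\mA(n,\Delta)\sim2K(n,k)/n$ as $n,\gamma\to\infty$.
\end{theorem}

\begin{proof}
Let $\delta(C)\ge\Delta$. The minimum Hamming distance of $C$ is at least $3$ in the first case and at least $4$ in the second. Set $\eta=2$ and $\eta=1$ accordingly. Write $W_w(C)=h(w)z_w$, where $h(w)=\binom nw/(\min\{w,n-w\}+1)$.

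The codewords in any $k$ consecutive layers form an antichain. By Theorem~\ref{thm:LYM}, the numbers $z_w\ge0$ add up to at most $\eta$ over any interval of at most $k$ weights. Interval matrices are totally unimodular, so the maximum of $\sum_wh(w)z_w$ under these constraints is $\eta\sum_{w\in T}h(w)$ for some $k$-separated set $T$. For $|w-n/2|\le n^{2/3}$ we have $h(w)=(2+o(1))\binom nw/n$. The other layers contain $o(K(n,k)/n)$ vectors in total. This proves the upper bounds.

For the lower bounds, let $T$ attain $K(n,k+2)$, and discard its elements with $|w-n/2|>n^{2/3}$. In the first case, for each $w\in T$ we intersect the layers $w,w+1,w+2$ with a random translate of an optimal code of minimum distance $3$. In the second case, we intersect the layers $w,w+2$ with a random translate, by a vector of weight congruent to $w$ modulo $2$, of the parity extension of an optimal code of length $n-1$ and minimum distance $3$.

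By~\eqref{eq:KP}, each vector of the chosen layers is selected with probability $(1+o(1))/n$. Two words selected for the same $w$ are not nested, and they have discrepancy at least $\gamma+2$ in the first case and $\gamma+3$ in the second. Words selected for different elements of $T$ differ in weight by at least $k$. The lower bounds follow by taking expectations, and the last claim follows from Lemma~\ref{lem:K}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:K}, we obtain $\mA(n,\gamma+3)\sim2^{n+1}/(\gamma n)$ if $\gamma\to\infty$ and $\gamma=o(\sqrt n)$, and $\mA(n,\gamma+3)\sim\frac2n\midb$ if $\gamma/\sqrt n\to\infty$.
\end{remark}

The codes of Corollary~\ref{cor:catalan} use two nearby layers. When $\Delta$ is far above $t(\gamma+1)$, one layer is asymptotically sufficient for almost all lengths.

\begin{theorem}\label{thm:cw}
Fix $t\ge1$. There is a set $\mathcal N\subseteq\mathbb N$ of density one with the following property. Suppose that $\gamma$ and $\Delta$ depend on $n$, with $\Delta\le(t+1)(\gamma+1)$ and $(\Delta-t(\gamma+1))/\sqrt n\to\infty$. Then
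\[
\mA(n,\Delta)\sim\AH(n,2t+2,\lfloor n/2\rfloor)\quad\text{as $n\to\infty$ in }\mathcal N.
\]
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:layered}. Let $\alpha(n):=\AH(n,2t+2,\lfloor n/2\rfloor)/\midb$. Shortening in a random coordinate shows that $\alpha$ is nonincreasing. By~\eqref{eq:GS} and the packing bound, $\alpha(n)=\Theta(n^{-t})$. With $L=\lceil(2N)^{2/3}\rceil$, telescoping gives
\[
\sum_{N<n\le2N}\ln\frac{\alpha(n-L)}{\alpha(n)}\le L\ln\frac{\alpha(N-L)}{\alpha(2N)}=O(N^{2/3}).
\]
Thus only $O(N^{5/6})$ of the terms exceed $N^{-1/6}$. It follows that $\alpha(n-\lfloor n^{2/3}\rfloor)\sim\alpha(n)$ on a set $\mathcal N$ of density one.

Let $\delta(C)\ge\Delta$. Choose an integer $m\le n^{2/3}$ with $m<\Delta-t(\gamma+1)$ and $m/\sqrt n\to\infty$, and let $v=\lfloor(n-m)/2\rfloor$. For $0\le l\le m$, let $z_l\in\mathbb F_2^m$ consist of $l$ ones followed by zeros. Permute the coordinates of $C$ at random and keep the codewords of the form $(u,z_l)$ with $|u|=v$.

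Two such codewords $(u,z_l)$ and $(u',z_{l'})$, with $l\le l'$, have discrepancy $(\gamma+1)|u\setminus u'|+l'-l$. This forces $|u\setminus u'|>t$, so we have kept at most $\AH(n-m,2t+2,v)$ codewords. Taking expectations, we find
\[
\sum_{w=v}^{v+m}\frac{W_w(C)}{\binom nw}\le\alpha(n-m).
\]
For $n\in\mathcal N$, these layers therefore contain at most $(1+o(1))\alpha(n)\midb$ codewords.

Finally, $\gamma\ge\sqrt n$ for large $n$, so~\eqref{eq:window} applies to intervals of length $\lfloor\sqrt n\rfloor$. Since $m/\sqrt n\to\infty$, the remaining layers with weight in $[n/4,3n/4]$ contain $o(2^nn^{-t-1/2})$ codewords. The layers outside this range are negligible as before.
\end{proof}

\begin{remark}
For $\gamma=n$ and $\Delta=(t+1)(\gamma+1)$, the condition $\delta(C)\ge\Delta$ says that $|x\setminus y|\ge t+1$ for all distinct $x,y\in C$. This characterizes the codes that correct $t$ errors and detect all unidirectional errors~\cite{BR}. Hence, for fixed $t$ and almost all lengths, balanced codes are asymptotically optimal in this class.
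\end{remark}

\section{Antichain Codes}

In Lemma~\ref{lem:orth} we used the discrepancy between codewords that are not nested. In this section we assume only the antichain property and a lower bound on the Hamming distance, as in~\cite{GHNS}, and we allow the distance to be arbitrary.

\begin{theorem}\label{thm:antichain}
There exist absolute constants $c,c'>0$ with the following property. If $t\ge1$ and $2t+1\le n$, then the largest size $M$ of an antichain in $\F$ of minimum Hamming distance at least $2t+1$ satisfies
\[
c\,\min\left\{1,\frac t{\sqrt n}\right\}\AH(n,2t+1)\le M\le c'\min\left\{1,\frac t{\sqrt n}\right\}\frac{2^n}{\binom nt}.
\]
\end{theorem}

\begin{proof}
The part of a code of minimum distance $2t+1$ that lies in $2t+1$ consecutive layers is an antichain. The lower bound follows by intersecting a random translate of an optimal code with the $2t+1$ middle layers.

For the upper bound, the Hamming bound allows us to assume $t\le\sqrt n/10$. Let $C$ be an antichain as in the statement. After removing at most $2^{n+1}\mathrm{e}^{-n/8}$ words, which can be absorbed in $c'$, we may assume that all weights lie in $[n/4,3n/4]$. Put
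\[
\mu:=2^{-n}|C|,\qquad\varepsilon:=40t/n,\qquad\eta:=\varepsilon/(1+\varepsilon).
\]
Let $X$ be uniform on $\F$. Obtain $Y$ from $X$ by deleting each element independently with probability $\varepsilon$. Obtain $Z$ from $Y$ by adding each missing element independently with probability~$\eta$. A direct computation shows that, given $Y$, the sets $X$ and $Z$ are independent and identically distributed. It also shows that $Z$ is the output of a binary symmetric channel with input $X$ and crossover probability $\eta$.

Fix $x\in C$. A codeword at distance $m\ge2t+1$ from $x$ is at distance $t$ from $\binom mt$ vectors that lie at distance $m-t$ from $x$, and these vectors are different for different codewords. Hence
\begin{align}
\PP(Z\in C\setminus\{x\}\mid X=x)&\le\sum_{m=2t+1}^n\frac{\binom n{m-t}}{\binom mt}\,\eta^m(1-\eta)^{n-m}\nonumber\\
&=\sum_{m=2t+1}^n\frac{\binom{n+t}m}{\binom{n+t}t}\,\eta^m(1-\eta)^{n-m}\le\frac{(1+\varepsilon)^t}{\binom{n+t}t}\le\frac2{\binom nt}.\label{eq:offdiag}
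\end{align}
Also, $\PP(Z=x\mid X=x)=(1+\varepsilon)^{-n}\le\mathrm{e}^{-20t}$. A union bound over the $t$-subsets of $x$ gives
\begin{equation}\label{eq:diag}
\PP\bigl(Z=x,\ |X\setminus Y|\ge t\mid X=x\bigr)\le\binom nt\varepsilon^{2t}(1+\varepsilon)^{-n}\le\frac{(40\mathrm{e})^{2t}\mathrm{e}^{-20t}}{\binom nt}\le\frac1{\binom nt}.
\end{equation}

Let $\mD$ and $\mathcal U$ be the families of subsets and of supersets of codewords, respectively. Since $C$ is an antichain, $\mD\cap\mathcal U=C$. By the estimates above, $\PP(X\in C,\ Z\notin C)\ge2\mu/3$. Complementing all codewords exchanges the roles of $\mD$ and $\mathcal U$, and complementation preserves the law of $(X,Z)$. We may therefore assume that
\[
\PP(X\in C,\ Z\notin\mD)\ge\mu/3.
\]
Given $X=x\in C$, the number $|X\setminus Y|$ is binomial with mean at least $10t$. By Chebyshev's inequality, it is smaller than $t$ with probability at most $1/8$. Define
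\[
g(Y):=\PP\bigl(X\in C,\ |X\setminus Y|\ge t\mid Y\bigr),\qquad\pi(Y):=\PP(Y\in\mD,\ Z\notin\mD\mid Y).
\]
Since $X\in C$ implies $Y\in\mD$, conditional independence gives
\[
\EE[g(Y)\pi(Y)]\ge\mu/3-\mu/8\ge\mu/5.
\]
On the other hand, by~\eqref{eq:offdiag} and~\eqref{eq:diag},
\[
\EE[g(Y)^2]\le\PP\bigl(X\in C,\ Z\in C,\ |X\setminus Y|\ge t\bigr)\le3\mu\Big/\binom nt.
\]
The sets $Y\subseteq Z$ have independent coordinates with means $(1-\varepsilon)/2$ and $1/2$, so the relative entropy between their laws is at most $n\varepsilon^2$. Pinsker's inequality gives
\[
\EE[\pi(Y)^2]\le\EE[\pi(Y)]=\PP(Y\in\mD)-\PP(Z\in\mD)\le\varepsilon\sqrt n=40t/\sqrt n.
\]
By the Cauchy--Schwarz inequality, $\mu\le3000\,t/\bigl(\sqrt n\binom nt\bigr)$. This concludes the proof.
\end{proof}

\section{Conclusions}

We studied the size of codes of given minimum discrepancy by combining packing arguments with Sperner theory. For each fixed number of errors, we determined its order of magnitude on all binary asymmetric channels. We also obtained exact and asymptotic values for strongly asymmetric channels, and a bound for antichain codes of arbitrary distance.

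For growing $t$, the gap between Proposition~\ref{prop:layered} and Theorem~\ref{thm:main} is the classical one for constant-weight codes, and we have not narrowed it. A question more specific to the discrepancy is whether $n\,\mA(n,\gamma+2)/K(n,\lceil\gamma\rceil+2)$ converges as $n,\gamma\to\infty$. By Theorem~\ref{thm:asym}, all its limit points lie between $3$ and $4$.

\end{document}
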